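\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\mass}{\mathrm{mass}}
\DeclareMathOperator{\diam}{diam}

\title{The Query Complexity of Clustering Stable Instances Without Knowing the Objective Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We consider clustering when an unknown metric can be read only through \emph{one versus all} queries, such as sequence database searches. Earlier accuracy guarantees in this model assume that the data is approximation stable for one specified objective function. We give a single algorithm that handles a large family of objectives simultaneously. The family includes $k$-median, $k$-means, min-sum and Gaussian kernel $k$-means, and allows any monotone loss of polynomial growth in distance and cluster size. The algorithm outputs one hierarchy. Whenever the instance is $(1+\alpha,\epsilon)$-stable for a member of the family, the hierarchy contains the corresponding target clustering up to error $O(\epsilon/\alpha)$. This holds however small $\alpha$ is, and for all cluster sizes. We also determine the optimal number of queries. Let $\lambda=\log_2\big(2+\frac{\log(\alpha/\epsilon)}{\log(2+\alpha k)}\big)$. For $k\ge\lambda$ our algorithm uses $O(k\lambda)$ queries, and every algorithm needs $\Omega(k\lambda)$. In particular, $O(k)$ queries suffice when $\alpha$ is constant and $\epsilon\ge 1/\mathrm{poly}(k)$. For a known objective we show that $O(k)$ queries always suffice, so $\lambda$ is the price of not knowing it.
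\end{abstract}

\section{Introduction}

Protein databases are too large for every pair of sequences to be compared. A search program such as BLAST \cite{blast} can compare one sequence with an entire database, but we can afford only a limited number of such searches. Voevodski et al.\ \cite{vbrtx10,vbrtx11} model a search as a \emph{one versus all} distance query, and ask how many queries are needed to divide $n$ sequences accurately into $k$ families.

Their guarantees rest on the $(1+\alpha,\epsilon)$ approximation stability property of Balcan, Blum and Gupta \cite{bbg}, which says that every $(1+\alpha)$-approximation of some objective function is $\epsilon$-close to the target clustering. To use these guarantees one must know which objective has this property. The algorithm of \cite{vbrtx10} is built for $k$-median, where the cores of all clusters obey a common bound on their diameter, and it fails on instances that are stable for min-sum. The algorithm of \cite{vbrtx11} is built for min-sum, where this bound is inversely proportional to the cluster size. The experiments in \cite{vbrtx11} then find protein superfamilies that follow neither rule. Moreover, there is no canonical way to turn alignment scores into distances, and rescaling the distances changes the objective. It is therefore natural to assume only that \emph{some} reasonable objective is stable.

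We determine the query complexity of clustering under this assumption. We allow every objective that sums a monotone, polynomially growing loss of distances and cluster sizes. Different objectives can be stable with different targets, so the output is a hierarchy. Our algorithm builds one hierarchy that has error $O(\epsilon/\alpha)$ with respect to all of these targets at once, with no restriction on cluster sizes (Theorem~\ref{thm:main}). For $k\ge\lambda$ it uses $O(k\lambda)$ queries, where
\[
\lambda=\log_2\Big(2+\frac{\log(\alpha/\epsilon)}{\log(2+\alpha k)}\Big).
\]
The factor $\lambda$ is constant for constant $\alpha$ and $\epsilon\ge1/\mathrm{poly}(k)$, and it never exceeds order $\log\log(\alpha/\epsilon)$. We prove a matching lower bound, which holds even if the objective is known to be min-sum after an unknown monotone rescaling of the distances (Theorem~\ref{thm:lower}). If the loss is known, $O(k)$ queries suffice, and we obtain a single clustering provided that the clusters are large or the optimum value is known approximately (Theorem~\ref{thm:known}).

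For comparison, \cite{vbrtx10} uses $O(k)$ queries for $k$-median, and \cite{vbrtx11} uses $\Theta((\alpha/\epsilon)\log k)$ queries for balanced $k$-median, or $O(k\log k)$ if the target clusters have similar sizes. Both require clusters of size $\Omega(\epsilon n/\alpha)$, and the second applies to min-sum only for approximation factors above 2. Balcan and Braverman \cite{bb} allow small clusters for min-sum, and for general $k$ they output a short list of clusterings. Karthik et al.\ \cite{klrsz} give a sublinear time approximation scheme for min-sum with $k$ as a fixed parameter. All of these methods are specific to their objective. Hierarchies that do not depend on an objective are known under perturbation stability \cite{abs12}, and under separation conditions with large clusters \cite{bbv,blg}. They use all distances, or a uniform sample whose size is at least linear in the inverse of the error rate. We are not aware of an earlier tight query bound for an unknown objective.

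We use several existing ideas. Choosing a random point among those farthest from the current landmarks is due to \cite{vbrtx10}; see also \cite{dyw}. Lemma~\ref{lem:select} is their argument for a general score. Our hierarchy applies the heaviest ball rule of \cite{ckmn} at every scale. Parts 1--3 of Lemma~\ref{lem:structure} extend structural results of \cite{bbg,bb}, and part 4 develops the exchange of a merge for a split, which is used for large clusters in \cite{bbg,abs10}. The threshold test and search in Theorem~\ref{thm:known} follow \cite{vbrtx11}.

\section{Preliminaries}

Let $(X,d)$ be a metric space and let $S\subseteq X$ have $n>k$ points. A query at $l\in S$ returns $d(l,x)$ for every $x\in S$. For sets $Y,Z$ we write $d(Y,Z)$ for the smallest distance between them. A $k$-clustering is a partition of $S$ into $k$ possibly empty sets. The distance between two $k$-clusterings is
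\[
\dist(C,C')=\min_{\pi}\frac1n\sum_{i=1}^k|C_i\setminus C'_{\pi(i)}|,
\]
where $\pi$ ranges over permutations. It satisfies the triangle inequality.

\begin{definition}[\cite{bbg}]
An instance has the $(1+\alpha,\epsilon)$-property for an objective with respect to a target $C_T$ if $\dist(C,C_T)<\epsilon$ for each $k$-clustering $C$ whose objective value is at most $(1+\alpha)\OPT$.
\end{definition}

We assume that $1/n\le\epsilon\le\alpha\le1$. We next define our family of objectives.

\begin{definition}
A \emph{loss of degree} $p\ge1$ is a function $h\colon(0,\infty)\times[0,\infty)\to[0,\infty)$ that is not identically zero, is nondecreasing in each argument, and satisfies
\[
h(as,r)\le a^ph(s,r)\quad\text{and}\quad h(s,ar)\le a^ph(s,r)\qquad\text{for all }a\ge1.
\]
An \emph{objective of degree} $p$ is a function $\sum_i\cost(C_i)$, where $\cost(\emptyset)=0$ and otherwise $\cost(Z)$ is given by one of the following formulas:
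\begin{enumerate}
\item[(a)] $\min_{c\in F}\sum_{x\in Z}h(|Z|,d(x,c))$, for a fixed $F\subseteq X$ on which the minimum is attained;
\item[(b)] $\min_{c\in Z}\sum_{x\in Z}h(|Z|,d(x,c))$;
\item[(c)] $\frac1{|Z|}\sum_{x\in Z}\sum_{y\in Z}h(|Z|,d(x,y))$.
\end{enumerate}
\end{definition}

In forms (a) and (b) the losses $r$, $r^2$ and $sr$ give $k$-median, $k$-means and balanced $k$-median. In form (c) the loss $sr/2$ gives min-sum, and $1-e^{-r^2/t}$ gives Gaussian kernel $k$-means with any bandwidth. Truncated losses such as $\min(r,t)$ are also allowed. All of these have degree 2. Objectives that take a maximum, such as $k$-center, are not in the family.

We treat $p$ as a constant, and $O(\cdot)$ hides factors that depend only on $p$. Every loss is positive for $r>0$, so $\OPT>0$. Because a sum of $j$ terms is at most $j$ times the largest one,
\begin{equation}\label{eq:triangle}
h(s,r_1+\dots+r_j)\le j^p\big(h(s,r_1)+\dots+h(s,r_j)\big).
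\end{equation}

A single clustering cannot serve all objectives. For example, let $k=3$ and take two piles of $N$ nearly coincident points at distance 1. Far away, add two points at distance $3N$ from each other. Every 2-approximation of $k$-median joins the piles, and every 2-approximation of min-sum separates them, up to $O(1)$ points. Both objectives are stable, and their targets are far apart. We therefore use the tree model of \cite{bbv}.

\begin{definition}
A \emph{hierarchy} is a family of subsets of $S$, called nodes, that includes $S$ and all singletons, and in which any two nodes are nested or disjoint. Its \emph{error} with respect to $\{C_1,\dots,C_k\}$ is the minimum of $\frac1n\sum_i|C_i\setminus N_i|$ over pairwise disjoint sets $N_1,\dots,N_k$, each of which is a node or empty.
\end{definition}

\section{Algorithm Overview}

We call the queried points \emph{landmarks}, and denote the current set of landmarks by $L$. For $x\in S$ let $l(x)$ be its closest landmark, with ties broken in a fixed order, and define
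\[
r(x)=d(x,l(x)),\qquad \mass(x)=\big|\{y\in S: d(l(x),y)\le600\,r(x)\}\big|.
\]
Both are known from the queries already made. A \emph{score} assigns a number to each point, as a function of $L$. The procedure $\mathrm{Select}(\mathit{score},W,q)$ repeats the following step $q$ times: choose a uniformly random point among the $W$ points of highest score, query it, add it to $L$, and update the scores.

Algorithm~\ref{alg:main} calls this procedure several times and then builds a hierarchy. Its parameters are given in the next section.

\begin{algorithm}[H]
\caption{Landmark-Hierarchy$(S,k,\alpha,\epsilon,p,\delta)$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE query an arbitrary point, and let $L$ consist of this point;
\STATE $\mathrm{Select}(r,W,q)$;
\STATE $\mathrm{Select}(r',W,q)$, where $r'(x)=r(x)$ if $\mass(x)>2g\sigma$, and $r'(x)=0$ otherwise;
\FOR{$t=0,\dots,t^\ast$}
\STATE $\mathrm{Select}(r,W_t,q)$;
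\STATE let $V_t$ be the $W_t$ points with the largest $r(x)$;
\STATE query $q$ independent uniform points of $V_t$, and add them to $L$;
\ENDFOR
\RETURN Build-Tree$(L)$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} makes $n'=O\big(\lambda(k\log\frac2\delta+\log\lambda)\big)$ one versus all queries and runs in time $O(n'n\log n)$. With probability at least $1-\delta$, the following holds simultaneously for all objectives of degree $p$ and all $k$-clusterings $C_T$. If $(S,d)$ has the $(1+\alpha,\epsilon)$-property for the objective with respect to $C_T$, then the output has error $O(\epsilon/\alpha)$ with respect to $C_T$.
\end{theorem}

We first give some intuition. Stability implies that most points lie in well-separated cores. Larger clusters must be tighter, but we do not know by how much. The points farthest from $L$ may thus belong to small, wide clusters that already have a landmark, while large, tight clusters are still undiscovered. To reach the latter we must sample from a larger window of far points. Because the loss grows polynomially, one window serves a wide range of cluster sizes, and the windows $W_t$ can grow doubly exponentially. This gives about $\log\log(\alpha/\epsilon)$ windows.

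The smallest clusters have more structure. If two of them could be merged cheaply, we could use the spare label to split a large cluster, which would move many points. Small clusters are therefore very far from each other, although they may be near large ones. Line 2 finds the isolated ones, and line 3 finds those that are near a large cluster. These two calls replace the first windows, and $O(\lambda)$ windows remain.

\section{Algorithm Analysis}

We complete the description of the algorithm and state the structure of a stable instance. We then prove the upper bounds, followed by the three lemmas that they use.

\subsection{Algorithm Description}

Let $\kappa$ be a sufficiently large constant that depends only on $p$. It is fixed in the proof of Lemma~\ref{lem:structure}. Define
\begin{gather*}
b=\frac{\kappa\epsilon n}{\alpha},\qquad \sigma=\frac bk,\qquad G=\min\Big(\alpha k,\frac nb\Big),\qquad g=\max\big(1,(G/\kappa)^{1/(p+1)}\big),\\
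\beta=\sqrt{1+1/p},\qquad v_t=(2\sqrt g)^{\beta^t},\qquad W=\lceil16b\rceil,\qquad W_t=\min(n,\lceil2bv_t\rceil).
\end{gather*}
Let $t^\ast$ be the least $t\ge0$ with $2bv_t\ge n$, and let
\[
q=\big\lceil48k\big(12p^2+\ln\tfrac2\delta\big)+16\ln(t^\ast+3)\big\rceil.
\]
We assume that $b\le n/100$, since otherwise every output has error $O(\epsilon/\alpha)$.

Build-Tree maintains a partition of $S$ into \emph{groups}, each of which has a landmark as its representative. The distance between two groups means the distance between their representatives. Groups are merged in rounds, one for each scale $R$.

\begin{algorithm}[H]
\caption{Build-Tree$(L)$}
\begin{algorithmic}[1]
\STATE for each $l\in L$, form the group $\{x:l(x)=l\}$ with representative $l$;
\FOR{each $R\in\{7^i:i\in\mathbb Z\}$, in increasing order}
\STATE unmark all groups;
\WHILE{some group is unmarked}
\STATE choose an unmarked group $P$ that maximizes the number of points in unmarked groups within distance $3R$ of $P$;
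\STATE merge all unmarked groups within distance $6R$ of $P$ into one marked group, which keeps the representative of $P$;
\ENDWHILE
\ENDFOR
\RETURN all singletons and all groups that were ever formed;
\end{algorithmic}
\end{algorithm}

Rounds that merge nothing are skipped in the implementation. For a node $N$ we write $\Delta(N)$ for the diameter of $\{l(x):x\in N\}$.

\subsection{Structure of the Clustering Instance}\label{sec:structure}

Fix an objective of degree $p$ with the $(1+\alpha,\epsilon)$-property. Let $C^\ast$ be an optimal clustering and let $n_i=|C_i^\ast|$. For a nonempty cluster let $c_i$ be its optimal center in forms (a) and (b), and a uniformly random point of $C_i^\ast$ in form (c). Define
\[
w_i^s(y)=\mathbb E\,h(s,d(y,c_i)),\qquad w(x)=w_i^{n_i}(x)\ \text{ for }x\in C_i^\ast.
\]
In all three forms $\cost(C_i^\ast)=\sum_{x\in C_i^\ast}w(x)$. By \eqref{eq:triangle}, all points $x,y$ satisfy
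\begin{equation}\label{eq:pair}
h(s,d(x,y))\le2^p\big(w_i^s(x)+w_i^s(y)\big).
\end{equation}

Let $\theta=2\OPT/b$, $\theta'=2^{p+1}\theta$ and $\Lambda=10^{6p}$. Lemma~\ref{lem:structure} provides \emph{good sets} $X_i\subseteq C_i^\ast$, for some of the indices $i$, with the following properties.
\begin{enumerate}
\item Each good set has $n_i>\sigma$ and $|X_i|>n_i/4$. At most $4b$ points are \emph{bad}, meaning that they lie in no good set.
\item $h(n_i,\diam X_i)\le\theta'$.
\item $h(\min(n_i,n_j),d(X_i,X_j))>\Lambda\theta'$ for $i\ne j$.
\item If $g>1$, $i\ne j$ and $n_i,n_j\le8g\sigma$, then $h(\sigma,d(X_i,X_j))>\Lambda\theta'$.
\end{enumerate}

Let $D_j$ be the distance from $X_j$ to the closest other good set. If there is no other good set, conditions involving $D_j$ are vacuous. Parts 2 and 3 give
\begin{equation}\label{eq:sep}
h(n_j,D_j/10^6)>\theta',\qquad\text{and hence}\qquad\diam X_j<D_j/10^6.
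\end{equation}
The neighborhoods $U_i=\{y\in S:d(y,X_i)\le601\diam X_i\}$ are therefore disjoint, and $U_i\setminus X_i$ consists of bad points. Call $X_i$ \emph{clean} if $|U_i|\le2|X_i|$. Each other good set is outnumbered by the bad points in its neighborhood, so the clean sets omit at most $8b\le W/2$ points. If a clean set $X_i$ contains a landmark, then each $x\in X_i$ satisfies
\begin{equation}\label{eq:clean}
r(x)\le\diam X_i\qquad\text{and}\qquad\mass(x)\le|U_i|\le2n_i.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

We first define a likely event that makes no reference to any objective. We then show that on this event, for every stable objective, almost all good points have a landmark near their good set. Lemma~\ref{lem:tree} turns such landmarks into an accurate hierarchy.

Consider a call $\mathrm{Select}(\mathit{score},W',q)$. We say that $\tau$ is \emph{attainable} if there are at most $k$ sets $Y_i\subseteq S$ that together omit at most $W'/2$ points, such that whenever $L$ meets $Y_i$, all points of $Y_i$ have score at most $\tau$. The call \emph{succeeds} if there is a moment during the call at which, for every attainable $\tau$, fewer than $W'$ points have score above $\tau$. By Lemma~\ref{lem:select} a call fails with probability at most $e^{-q/16}$.

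\begin{proof}
By the choice of $q$, all $t^\ast+3$ calls succeed with probability at least $1-\delta/2$.

Let $\sigma_t=v_t\sigma/4$. If $W_t\ge\sigma_{t+1}/4$, we say that $x\in V_t$ is \emph{missed} at level $t$ when line 7 chooses none of the $\lceil\sigma_{t+1}/4\rceil$ points of $V_t$ closest to $x$. Otherwise no point is missed at this level. We have $W_t\le3bv_t$, and $\beta-1\ge1/(3p)$ gives $v_t^{\beta-1}\ge1+(\ln v_t)/(3p)$. A point is therefore missed with probability at most
\[
\exp\Big(-\frac{q\sigma_{t+1}}{4W_t}\Big)\le\exp\Big(-\frac{q\,v_t^{\beta-1}}{48k}\Big)\le\frac\delta2\,v_t^{-4p}.
\]
Since $v_t\ge2^{1+t/(3p)}$, the expected number of missed points over all levels is at most $\frac\delta2\cdot3b\sum_tv_t^{-3p}\le\delta b/2$. By Markov's inequality, with probability at least $1-\delta$ all calls succeed and at most $b$ points are missed. We assume this event from now on.

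Fix any objective and target with the $(1+\alpha,\epsilon)$-property. If there is only one good set, the node $S$ alone gives error at most $4b/n+\epsilon$, so assume that there are at least two. Call $X_j$ \emph{covered} if the final landmarks satisfy $d(X_j,L)\le D_j/500$. If $X_j$ is not covered, then by \eqref{eq:sep}, at every moment of the algorithm,
\begin{equation}\label{eq:uncovered}
r(x)>D_j/500\quad\text{and}\quad h(n_j,r(x))>\theta'\qquad\text{for all }x\in X_j.
\end{equation}
We bound the total size of the uncovered sets $X_j$ in three cases. Let $X_{j'}$ be the good set closest to $X_j$.

\medskip\noindent\emph{Case 1: $n_j\le g\sigma$ and $n_{j'}\le8g\sigma$.}
Let $\tau$ be the largest diameter of a clean set. By \eqref{eq:clean} it is attainable in line 2, and by parts 1 and 2 we have $h(\sigma,\tau)\le\theta'$. Since $n_j>\sigma$ we have $g>1$, so part 4 and \eqref{eq:uncovered} give $h(\sigma,r(x))>\theta'$ for $x\in X_j$. These points always have score above $\tau$. The uncovered sets in this case therefore have fewer than $W$ points in total.

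\medskip\noindent\emph{Case 2: $n_j\le g\sigma$ and $n_{j'}>8g\sigma$.}
Let $\tau$ be the largest diameter of a clean set with $n_i>g\sigma$, or $0$ if there is none. It is attainable in line 3, because by \eqref{eq:clean} the points of any other clean set have score $0$ once that set contains a landmark. For $x\in X_j$ and $y\in X_{j'}$, using \eqref{eq:sep} and $D_{j'}\le D_j$,
\[
d(l(x),y)\le r(x)+\diam X_j+D_j+\diam X_{j'}\le r(x)+1.01D_j<600\,r(x).
\]
Thus $\mass(x)\ge|X_{j'}|>2g\sigma$, and the score of $x$ is $r(x)>0$. We have $h(g\sigma,r(x))>\theta'$ by \eqref{eq:uncovered}, whereas $h(g\sigma,\diam X_i)\le\theta'$ whenever $n_i>g\sigma$. So $r(x)>\tau$ at every moment, and the uncovered sets in this case also have fewer than $W$ points.

\medskip\noindent\emph{Case 3: $n_j>g\sigma$.}
Note that $\sigma_1\le v_0^2\sigma/4=g\sigma$. Let $t$ be the largest index in $\{0,\dots,t^\ast\}$ with $n_j>\sigma_{t+1}$. We claim that $X_j\subseteq V_t$. If $t=t^\ast$ then $V_t=S$. Otherwise $n_j\le\sigma_{t+2}$. For every optimal cluster with $n_i\ge\sigma_t$ define
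\[
Y_i=\{x\in C_i^\ast:w(x)\le\theta/v_t\},
\]
and discard the empty sets. These sets omit at most $k\sigma_t+v_t\OPT/\theta=3bv_t/4\le W_t/2$ points, so $\tau=\max_i\diam Y_i$ is attainable in line 5. The choice of $\beta$ gives $(\sigma_{t+2}/\sigma_t)^p=v_t$. By \eqref{eq:pair},
\[
h(\sigma_{t+2},\diam Y_i)\le v_t\,h(n_i,\diam Y_i)\le\theta'.
\]
On the other hand $h(\sigma_{t+2},r(x))>\theta'$ for $x\in X_j$, so $r(x)>\tau$. The call succeeded and the values $r(x)$ never increase, so in line 6 fewer than $W_t$ points have $r(x)>\tau$. All of them belong to $V_t$, which proves the claim.

Since $|X_j|>\sigma_{t+1}/4$, the $\lceil\sigma_{t+1}/4\rceil$ points of $V_t$ closest to any $x\in X_j$ are within $\diam X_j$ of $x$. A landmark among them would cover $X_j$. So every point of $X_j$ is missed, and the uncovered sets in this case have at most $b$ points.

\medskip
The covered sets omit at most $4b+2W+b\le39b$ points. We apply Lemma~\ref{lem:tree} to them with $\rho_j=D_j/500$. It shows that the hierarchy has error at most $78b/n$ with respect to $C^\ast$, and hence at most $78b/n+\epsilon=O(\epsilon/\alpha)$ with respect to $C_T$.

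The algorithm makes at most $1+(2t^\ast+4)q$ queries. We have $\log v_0=\Omega(\log(2+G))$, and
\[
\frac{\log(n/b)}{\log(2+G)}\le\max\Big(1,\frac{\log(\alpha/\epsilon)}{\log(2+\alpha k)}\Big).
\]
Therefore $t^\ast=O(\lambda)$, which gives the stated bound on $n'$. After each query we sort the returned distances, and use binary search to update $\mass(x)$ for the points whose closest landmark has changed. This takes time $O(n\log n)$ per query. The time for Build-Tree is bounded in Lemma~\ref{lem:tree}. \qed
\end{proof}

\begin{theorem}\label{thm:known}
Suppose that $(S,d)$ has the $(1+\alpha,\epsilon)$-property for an objective of degree $p$ whose loss $h$ we can evaluate. Then $O(k+\log\frac1\delta)$ queries and polynomial time suffice to find a hierarchy of error $O(\epsilon/\alpha)$ with probability at least $1-\delta$. On the same event we obtain a single $k$-clustering that is $O(\epsilon/\alpha)$-close to $C_T$, provided that (i) we are given a number in $[\OPT,10\,\OPT]$, or (ii) every target cluster has at least $100b$ points.
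\end{theorem}

\begin{proof}
We query an arbitrary point and make one call to Select, with score $h(\mass(x),r(x))$, window $W$ and $\lceil4k+16\ln\frac1\delta\rceil$ steps. We then call Build-Tree. By \eqref{eq:clean} the value $2^p\theta'$ is attainable. Assume that the call succeeds.

For the final landmarks let $\rho_j=\max(\diam X_j,d(X_j,L))$, and let $J$ be the set of indices with $h(n_j,\rho_j)\le8^p\theta'$. If $X_j$ is a good set with $j\notin J$, then every $x\in X_j$ always has $r(x)\ge\rho_j>\diam X_j$. Hence $\mass(x)\ge|X_j|>n_j/4$, and the score of $x$ exceeds $2^p\theta'$. The sets indexed by $J$ therefore omit at most $4b+W\le21b$ points. By part 3 they satisfy $500\rho_j\le D_j$. Lemma~\ref{lem:tree} gives $J'\subseteq J$ and disjoint nodes $N_j\supseteq X_j$ for $j\in J'$, where these good sets omit at most $42b$ points. This proves the first statement.

Define the \emph{value} of a node $N$ as $h(|N|,\Delta(N))$. Values do not decrease toward the root. The value of $N_j$ is at most $(2\cdot490\cdot8)^p\theta'\le10^{4p}\theta'$. Suppose that a node $N\supseteq N_j$ contains a point $y\in X_i$ with $i\in J\setminus\{j\}$. For $x\in X_j$ we get $\Delta(N)\ge d(x,y)-2\rho_i-2\rho_j\ge D_j/2$. Since $|N|>n_j/4$, the value of $N$ exceeds $8^{-p}\Lambda\theta'\ge10^{5p}\theta'$.

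The \emph{cut} at $T$ consists of the maximal sets among the singletons and the nodes of value at most $T$. Call a cut \emph{full} if its $k$ largest nodes omit at most $42b$ points. For $10^{4p}\theta'\le T\le10^{5p}\theta'$ the sets $X_j$ with $j\in J'$ lie in distinct nodes of the cut, so the cut is full. We output the $k$ largest nodes of a suitable cut, and assign the other points arbitrarily.

In case (i) we can compute a threshold in this range, and we use its cut. In case (ii) we use the finest full cut. It refines the cut at $10^{4p}\theta'$, so each of its nodes meets at most one $X_j$ with $j\in J'$. Every optimal cluster has at least $99b$ points, so $J'$ contains all $k$ indices and each $|X_j|\ge57b$. Each $X_j$ therefore meets one of the $k$ largest nodes, and these nodes correspond bijectively to the good sets. In both cases the output agrees with $C^\ast$ on all points that lie both in some $X_j$ with $j\in J'$ and in one of the $k$ largest nodes. Its error is at most $84b/n+\epsilon$. \qed
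\end{proof}

\begin{lemma}\label{lem:structure}
If $\kappa$ is large enough in terms of $p$, there are good sets that satisfy parts 1--4 of Section~\ref{sec:structure}.
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ do not depend on $\kappa$. Let $m=\lceil2\epsilon n\rceil\le3\epsilon n$, so that $m\theta=O(\alpha\OPT/\kappa)$. Every $(1+\alpha)$-approximation is at distance less than $2\epsilon$ from $C^\ast$. For large $\kappa$ we therefore reach a contradiction if we find a clustering at distance at least $m/n$ from $C^\ast$ whose cost is at most $\OPT+O(\alpha\OPT/\kappa)$.

Call a nonempty cluster \emph{cheap} if $\cost(C_i^\ast)\le n_i\theta/2$. For each cheap cluster let $Z_i=\{x\in C_i^\ast:w(x)\le\theta\}$. By Markov's inequality $|Z_i|>n_i/2$. Each cluster, cheap or not, has at most $2\cost(C_i^\ast)/\theta$ points outside these sets, so they omit at most $b$ points. We obtain the good sets by deleting more points, using three estimates.

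First, for every set $Z\subseteq S$, every $s>0$ and every nonempty cluster $C_i^\ast$,
\begin{equation}\label{eq:anyset}
\cost(Z)\le2^{p+1}\max(1,|Z|/s)^p\sum_{y\in Z}w_i^s(y).
\end{equation}
In form (a) we use the center $c_i$, and in form (c) we use \eqref{eq:pair}. The cost in form (b) is at most the cost in form (c), since a minimum is at most an average.

Second, say that two cheap clusters $i,j$ are \emph{close at size} $s\le\min(n_i,n_j)$ if $h(s,d(Z_i,Z_j))\le\Lambda\theta'$. In this case
\begin{equation}\label{eq:transfer}
w_i^s(y)\le3^p\big(2^p(w(y)+\theta)+\Lambda\theta'+\theta\big)=O(w(y)+\theta)\qquad\text{for }y\in C_j^\ast.
\end{equation}
To see this, take a closest pair $y_0\in Z_j$, $x_0\in Z_i$, and apply \eqref{eq:triangle} and \eqref{eq:pair} along the path $y,y_0,x_0,c_i$.

Third, for any $m_j\le|Z_j|$ we can remove some $m_j$ points of $Z_j$ from $C_j^\ast$ while increasing its cost by only $O(m_j\theta)$. If $m_j>n_j/2$, then by \eqref{eq:anyset} the whole remainder costs $O(n_j\theta)=O(m_j\theta)$. Otherwise $m_j<|Z_j|$, so in forms (a) and (b) we can keep the center, and the cost does not increase. In form (c) it is multiplied by at most $n_j/(n_j-m_j)\le1+2m_j/n_j$, and the cluster is cheap.

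\medskip\noindent\emph{Moving points.}
Join every point of $Z_i$ to every point of $Z_j$ when $i\ne j$ are close at size $\min(n_i,n_j)$. Take a maximal matching in this graph, and suppose that it has at least $4m$ edges. Direct each edge toward the smaller cluster, breaking ties by index. If each cluster is independently declared a donor or a receiver by a fair coin, an edge goes from a donor to a receiver with probability $1/4$. So for some such choice we can select $m$ edges that all do. For each selected edge, move one point from the donor's set $Z_j$ to the receiver, choosing the points as in the third estimate. A receiver $i$ gains $m_i\le n_i$ points, because the edges form a matching. The largest intersections of the new clusters with old clusters therefore sum to $n-m$, so the new clustering is at distance at least $m/n$ from $C^\ast$.

By \eqref{eq:transfer}, each point $y$ received by $i$ has $w_i^{n_i}(y)=O(\theta)$. Evaluate the loss first at the old size $n_i$. In forms (a) and (b) we keep the center and get at most $\cost(C_i^\ast)+O(m_i\theta)$. In form (c), pairs of an old and a new point add $O(n_im_i\theta)$ to the double sum, and by \eqref{eq:pair} pairs of new points add $O(m_i^2\theta)$, so we get the same bound. Passing to the new size multiplies this by at most $(1+m_i/n_i)^p=1+O(m_i/n_i)$. Since the cluster is cheap, its cost increases by $O(m_i\theta)$. The total increase is $O(m\theta)$, a contradiction.

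The matching thus covers at most $24\epsilon n$ points, and we delete them. The nonempty sets that remain satisfy part 3 by maximality, and part 2 by \eqref{eq:pair}. We next delete every set that has at most $n_i/4$ points left. Such a set has already lost more than $n_i/4$ points, so these two deletions remove at most $48\epsilon n\le b$ points. We also delete the sets with $n_i\le\sigma$, which hold at most $k\sigma=b$ points. Call the remaining sets $X_i$. They omit at most $3b$ points.

\medskip\noindent\emph{Merging and splitting.}
It remains to obtain part 4 by deleting at most $b$ more points. Call $X_i$ \emph{small} if $n_i\le8g\sigma$. We may assume that $g>1$ and that a small set exists. Then $g\le g^{p+1}=G/\kappa\le n/(\kappa b)$ and $8gb/k\ge1$, so $n\ge4k$. Let $f=\lceil16\epsilon k\rceil$. The definition of $G$ gives $1/k\le\alpha/G$ and $\epsilon\le\alpha/(\kappa G)$, so $f/k\le2\alpha/G$.

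Reserve the $f$ largest sets $X_i$, or all of them if there are fewer. Among the unreserved small sets, take a maximal family of disjoint pairs whose clusters are close at size $\sigma$. Suppose that it has at least $f$ pairs. Merge the two clusters in each of $f$ pairs. By \eqref{eq:anyset} and \eqref{eq:transfer} with $s=\sigma$, each merged cluster costs $O(g^p\cdot g\sigma\theta)$. Together they cost
\[
O(fg^{p+1}\sigma\theta)=O\Big(\frac fk\cdot\frac G\kappa\cdot\OPT\Big)=O(\alpha\OPT/\kappa).
\]
We now have $f$ spare labels. The reserved sets hold at least $fn/(2k)$ points, so over these sets
\[
\sum_j\lfloor|X_j|/2\rfloor\ge\frac{fn}{4k}-\frac f2\ge\frac{fn}{8k}\ge2\epsilon n.
\]
Choose integers $0\le m_j\le|X_j|/2$ with sum $m$, and split $m_j$ points of $Z_j$ from each reserved cluster into a new cluster. By the third estimate and \eqref{eq:anyset} this adds $O(m\theta)$ to the cost. No new cluster contains more than $n_j-m_j$ points of a reserved cluster $C_j^\ast$. The distance from $C^\ast$ is therefore at least $m/n$, a contradiction.

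So there are fewer than $f$ pairs. We delete the paired sets and the small reserved sets, which hold at most $3f\cdot8g\sigma\le48\alpha gb/G\le b$ points. Part 4 follows from maximality. \qed
\end{proof}

\begin{lemma}\label{lem:select}
If $q\ge4k$, a call $\mathrm{Select}(\mathit{score},W',q)$ succeeds with probability at least $1-e^{-q/16}$, whatever landmarks were chosen before it.
\end{lemma}

\begin{proof}
Since $S$ is finite there is a least attainable value $\tau$. Fix sets $Y_i$ that attain it. If the call fails, then at every step the $W'$ candidates all have score above $\tau$. At any such step at least half of the candidates belong to some $Y_i$, and such a set cannot yet contain a landmark. So with probability at least $1/2$ the step gives some $Y_i$ its first landmark. This can happen at most $k$ times. The failure probability is thus at most $\Pr[\mathrm{Bin}(q,1/2)\le q/4]$, which is at most $e^{-q/16}$ by the Chernoff bound. \qed
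\end{proof}

\begin{lemma}\label{lem:tree}
Let $X_j$, $j\in J$, be disjoint nonempty sets that omit at most $u$ points of $S$. Suppose that $\diam X_j\le\rho_j$, $d(X_j,L)\le\rho_j$, and $d(X_i,X_j)\ge500\rho_j$ for all $i\ne j$. Then there is $J'\subseteq J$, whose sets omit at most $2u$ points, such that Build-Tree$(L)$ has disjoint nodes $N_j\supseteq X_j$, $j\in J'$, with $|N_j|\le2|X_j|$ and $\Delta(N_j)\le490\rho_j$. Build-Tree runs in time $O(|L|n\log n)$.
\end{lemma}

\begin{proof}
By induction, at the start of round $R$ every point $y$ has $l(y)$ within $R$ of the representative of its group, and at the end of the round within $7R$. Every $x\in X_j$ has $d(x,l(x))\le2\rho_j$, so the landmarks $l(x)$ for $x\in X_j$ are within $5\rho_j$ of each other.

If $\rho_j=0$ then $X_j$ is a singleton, and we let $N_j=X_j$. Otherwise consider the round with $5\rho_j\le R<35\rho_j$. At its start, the groups that meet $X_j$ are within $3R$ of each other. Let $N_j$ be the first marked group of this round that meets $X_j$, and let $P$ be the group chosen to form it. We have $\Delta(N_j)\le14R\le490\rho_j$. If $N_j$ met another set $X_i$, then
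\[
d(X_i,X_j)\le2\rho_i+490\rho_j+2\rho_j<500\max(\rho_i,\rho_j),
\]
which is impossible. So no two of the nodes $N_j$ are nested, and they are disjoint.

Let $J'$ consist of the indices $j$ for which $N_j$ contains fewer than $|X_j|$ of the omitted points. By disjointness, the other sets $X_j$ have at most $u$ points in total. For $j\in J'$ we have $|N_j|\le2|X_j|$, and it remains to show that $X_j\subseteq N_j$ when $\rho_j>0$. When $P$ was chosen, all groups meeting $X_j$ were unmarked, and each had at least $|X_j|$ points in unmarked groups within $3R$ of it. So the unmarked groups within $3R$ of $P$ hold at least $|X_j|$ points. These groups are part of $N_j$, so their points cannot all be omitted points, and one of the groups meets $X_j$. Every group meeting $X_j$ is then within $6R$ of $P$, and $X_j\subseteq N_j$.

For the running time, call a group \emph{active} in round $R$ if another group is within $6R$ of it at the start of the round. Representatives that survive round $R$ are more than $6R$ apart, so fewer than $|L|$ rounds have active groups. Active representatives that also survive the next round are more than $42R$ apart. Their neighbors within $6R$ are thus distinct, and are eliminated in these two rounds. So the number $a_R$ of active groups is at most twice the number of representatives eliminated in rounds $R$ and $7R$, and $\sum_Ra_R\le4|L|$. With a sorted list of neighbors for each landmark, we find and perform the next such round in amortized time $O(|L|+a_R^2)$. Sorting the lists and forming the initial groups takes time $O(|L|n\log n)$. \qed
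\end{proof}

\section{Lower Bound}

We now show that the factor $\lambda$ is necessary. The instance has about $\lambda$ regions, and each region takes $\Omega(k)$ queries to resolve. For each region there is a stable objective whose target requires resolving it, and the distances do not reveal which objective is meant.

\begin{theorem}\label{thm:lower}
For every $A\ge1$ there is $c>0$ such that the following holds whenever $\epsilon\le c\alpha$, $k\ge17$, and $n$ is large enough in terms of $k$, $\alpha$ and $\epsilon$. Suppose that an algorithm is not given the objective, and that for each instance, objective of degree 1 and target with the $(1+\alpha,\epsilon)$-property, it outputs a hierarchy of error at most $A\epsilon/\alpha$ with probability at least $1/2$. Then it makes at least $ck\min(k,\lambda)$ queries in the worst case.
\end{theorem}

\begin{proof}
Let $\nu=\epsilon/\alpha$. We choose integers $H\ge1$, $B=16H$ and $z\ge\max(16A,B)$ such that
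\[
17H\le k,\qquad z^{3^H}\le\frac1{8\nu},\qquad\text{and}\qquad z\ge2+\alpha k\ \text{ if }H\ge2.
\]
For small $c$ we can always take $H=1$ and $z=\lceil16A\rceil$. The choice $z=\lceil16AH(2+\alpha k)\rceil$ gives $3^H\log z=O_A(6^H)\log(2+\alpha k)$. Since $\log(1/\nu)=(2^\lambda-2)\log(2+\alpha k)$, one of these two choices allows $H=\Omega_A(\min(k,\lambda))$. We show that more than $kH/30$ queries are needed.

\medskip\noindent\emph{The instance.}
Let $\gamma=\lfloor k/(17H)\rfloor$, so that $8k/17\le\gamma B\le k$. There are $H$ regions. Region $t$ consists of $\gamma$ \emph{blocks}, and each of its blocks consists of $B$ \emph{cells} of size $s_t=\lceil\nu n/k\rceil z^{3^t}$. For large $n$ the regions hold at most $2ks_H\le n/2$ points. The other points form $k-\gamma(B+H-1)\ge1$ additional nonempty blocks, each of which is a single cell.

Let $M=4n^2$. Points in different blocks are at distance $1$. Points in different cells of a block in region $t$ are at distance $M^{-t}$. Distinct points in the same cell are at distance $M^{-H-1}$. This is an ultrametric.

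For $1\le t\le H$, objective $t$ has form (c) and the degree 1 loss
\[
h_t(s,r)=\frac s2\max\big(\min(M^tr,1),\,Mr\big).
\]
It is min-sum with rescaled distances. An unordered pair in a common cluster costs $M$ if its points are in different blocks. It costs $1$ if they are in different cells of a block in one of the regions $1,\dots,t$, and we then call it a \emph{unit pair}. Every other pair costs at most $1/M$. Target $t$ consists of the cells of region $t$ and the blocks outside region $t$. It has exactly $k$ clusters.

\medskip\noindent\emph{Stability.}
Set $s_0=0$. The number of unit pairs in target $t$ is $Q=\gamma\binom B2\sum_{i<t}s_i^2\le kBs_{t-1}^2$. For $t\ge2$ we have $s_t\ge z^6s_{t-1}$ and $s_{t-1}^2/s_t\le2\nu n/(kz^3)$. Hence for all $t$,
\begin{equation}\label{eq:lb}
Bs_{t-1}\le s_t,\qquad2\alpha Q<s_t^2/B^2,\qquad2\alpha QB/s_t<\epsilon n.
\end{equation}

Consider a $(1+\alpha)$-approximation of objective $t$. Its cost is at most $(1+\alpha)(Q+\frac14)<M$, so none of its clusters meets two blocks. Write its number of unit pairs as $Q+E$. Then $E\le\alpha Q+\frac12$, and since $E$ is an integer, $E\le2\alpha Q$.

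Suppose that a block of region $t$ uses only $B-a$ clusters, with $a>0$. Any choice of one point from each of its cells includes at least $a$ unit pairs. Averaging over the choices, the block has at least $as_t^2$ unit pairs. Let $f$ be the sum of these deficits $a$ over region $t$. At most $f$ blocks outside region $t$ can be split, and each split block saves at most $B^2s_{t-1}^2/2\le s_t^2/2$ unit pairs. So $E\ge fs_t^2/2$, and \eqref{eq:lb} forces $f=0$. Because there are only $k$ clusters, each block of region $t$ uses exactly $B$ of them, and every other block uses one.

Region $t$ therefore has exactly $E$ unit pairs. Give each of its cells a \emph{home} cluster that holds at least $s_t/B$ of its points. Two cells with the same home would give $E\ge s_t^2/B^2$, so the $B$ clusters of a block are the homes of its $B$ cells. A point outside its home forms unit pairs with at least $s_t/B$ points that are in their home. The number of points outside their home is thus at most $EB/s_t<\epsilon n$. This proves the $(1+\alpha,\epsilon)$-property for objective $t$ with respect to target $t$.

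\medskip\noindent\emph{Queries.}
Fix the blocks, and partition each block into its cells uniformly and independently at random. Fix the coins of the algorithm. We may tell it the blocks and answer each query by revealing the cell of the queried point, since this determines the distances. Call a block of region $t$ \emph{light} if it receives at most $B/2$ queries. A light block has $u\ge B/2\ge8$ unrevealed cells. Given all the answers, the output is fixed, and these cells form a uniformly random partition of their union $U$.

By Hoeffding's inequality for sampling without replacement \cite{hoeffding}, a node $N$ and an unrevealed cell $K$ satisfy
\[
|N\cap K|\le|N\cap U|/u+s_t/8
\]
except with probability $e^{-s_t/32}$. A hierarchy has fewer than $2n$ nodes, and $s_t\ge\nu n/k$. So with probability $1-o(1)$ as $n\to\infty$, this holds for all nodes and all unrevealed cells of light blocks. Disjoint nodes assigned to the $u$ cells then classify at most $s_t+us_t/8\le us_t/4$ of their points correctly. Each light block of region $t$ thus contributes at least $3Bs_t/8$ errors with respect to target $t$.

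If at least half of the blocks of region $t$ are light, the number of errors is at least $3\gamma Bs_t/16\ge3z^3\nu n/34>A\nu n$. Otherwise region $t$ receives more than $\gamma B/4\ge2k/17$ queries. With at most $kH/30$ queries in total, the latter happens for fewer than $H/3$ regions. For a uniformly random $t$ the algorithm therefore succeeds with probability at most $1/3+o(1)$. Averaging over its coins, there is an instance and an objective on which it succeeds with probability less than $1/2$. \qed
\end{proof}

\section{Conclusion}

We have shown that one set of landmarks and one hierarchy serve every stable objective in a broad family, for all cluster sizes. For $k\ge\lambda$ the optimal number of one versus all queries is $\Theta(k\lambda)$, compared with $O(k)$ when the objective is known. Our guarantees are asymptotic. The constant $\kappa$ is far larger than the constants in \cite{vbrtx10,vbrtx11}, and we have not tested the algorithm on sequence data. Reducing the constants and comparing the hierarchy with manual protein classifications are natural next steps.

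\end{document}
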